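# Optimization without Mixing: The Minimax Cost of Markovian Noise for Every Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for non-convex stochastic optimization with Markovian data grow at least linearly with the mixing time $\tau$. They say nothing when the chain mixes very slowly or not at all. Yet batch averages of the gradient at a fixed parameter can be accurate long before the chain mixes. We determine what this accuracy is worth. Suppose that the average of $B$ consecutive gradients at any fixed point has mean squared error at most $v/B$. Up to logarithmic factors, the number of transitions needed to find an $\varepsilon$-stationary point of an $L$-smooth function on $\mathbb R^d$ with initial gap $\Delta$ is

$$K\Big(1+V+\min\big\{\tau,\ \sqrt{\tau dV},\ KdV\big\}\Big),\qquad K=\frac{L\Delta}{\varepsilon^2},\quad V=\frac{v}{\varepsilon^2}.$$

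The dependence on $\tau$ is thus linear only up to a threshold. It then becomes a square root, and finally disappears: with no mixing at all, the complexity is $dvL^2\Delta^2/\varepsilon^6$. One multi-level method attains the bound without knowing $\tau$ or $v$, and without bounded noise. The lower bound holds for all randomized methods when $d\ge K$. Its mixing-dependent part persists when every sample loss is smooth and has bounded gradients.

## 1 Introduction

In reinforcement learning and in many streaming problems, gradients are computed along a single trajectory of a Markov chain. The usual measure of the resulting dependence is the mixing time $\tau$. For smooth non-convex objectives with noise bounded almost surely by $\sigma$, the benchmark complexity is $\tilde{\mathcal O}(\tau L\Delta(\varepsilon^{-2}+\sigma^2\varepsilon^{-4}))$ (Beznosikov et al., 2023). Multi-level Monte Carlo (MLMC) estimators remove the need to know $\tau$ (Dorfman & Levy, 2022).

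Chernyavskiy et al. combine MLMC with Adam. They are motivated by environments with large state spaces and sparse rewards, where they would like to assume nothing about how fast the chain forgets its past. Their theorem still requires uniform geometric ergodicity and uniformly bounded gradients, and its bound diverges with $\tau$. Their estimator, however, is justified by a much weaker property (their Lemma 1): at a fixed parameter, the squared error of a batch average decays like $1/B$.

This property does not require mixing. For example, the chain $Z_{t+1}=2Z_t \bmod 1$ never mixes in total variation, although Lipschitz functions of it have geometrically decaying correlations. This raises a question. *Is accuracy at fixed parameters enough for optimization, and how much does the mixing time matter once this accuracy is given?* The difficulty is that an optimizer does not query fixed parameters. Its iterates depend on the data, and a chain that remembers the data can be biased exactly where the optimizer goes.

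We answer the question for smooth non-convex problems. Our contributions are the following.

1. We give a method, `Noisy Audited Descent` (Algorithm 1), whose complexity is sublinear in $\tau$ for slowly mixing chains and stays polynomial at $\tau=\infty$ (Theorem 1).
2. We prove a lower bound that matches it, up to logarithms, for every $\tau$ (Theorem 2). In particular, a stream whose batch averages are as accurate as those of independent data can require $d/\varepsilon^6$ samples, against $1/\varepsilon^4$ for independent data.
3. We treat arbitrarily slow convergence of the batch averages, with matching bounds for every polynomial rate up to $1/B$ (Corollary 2). The principle behind the upper bound also applies to other optimizers and to policy-dependent environments (Section 3.3).

## 2 Background

### 2.1 Stochastic optimization

We consider the problem

$$\min_{\theta\in\mathbb R^d}\big\{f(\theta):=\mathbb E_{Z\sim\mu}[f(\theta,Z)]\big\}.\tag{1}$$

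The data $Z_1,Z_2,\dots$ form a stationary Markov chain on a standard Borel space, with kernel $Q$ and marginal law $\mu$. Any stationary stream can be written in this way by taking its whole shifted trajectory as the state.

At time $t$, a *method* picks a point using its own randomness and the earlier answers. It receives the value and the gradient of $f(\cdot,Z_t)$ at that point. It may also let a transition pass unused. The cost is the number $T$ of transitions. The method *succeeds* if its output satisfies $\|\nabla f(\hat\theta)\|\le\varepsilon$. The minimax complexity $T^\star$ of a class is the least $T$ for which some method succeeds with probability at least $2/3$ on every instance of the class.

### 2.2 Average-reward reinforcement learning

In policy optimization, $-f(\theta)$ is the long-run average reward of a policy $\pi_\theta$, and the chain depends on the policies that are played. Let $W$ collect the initial state and the random seeds of all transitions and actions. Suppose that $\theta_0,\theta_1,\dots$ are played in consecutive roll-outs, without resets. The gradient estimate from roll-out $j$ is then a function $\hat g_j(\theta_0,\dots,\theta_j;W)$. Sections 3.1 and 3.2 concern problem (1). Section 3.3 allows this more general form.

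## 3 Main results

### 3.1 Noisy Audited Descent

Write $\mathrm{Batch}(\theta)$ for the average of $\nabla f(\theta,Z_t)$ over the next $B$ transitions.

**Algorithm 1** `Noisy Audited Descent`

```
Parameters: accuracy ε, smoothness L, gap Δ, batch size B.
Initialization: α = 10^-4, β = 10^-7, s² = βε²/d,
                n = least power of two with n ≥ LΔ/(αε²).
for m = 1, 2, 4, ..., n do                               ▷ levels
    θ = 0, A = empty list
    repeat n/m times                                     ▷ epochs
        skip mB transitions and set θ_0 = θ
        for j = 0, ..., m-1 do                           ▷ descent
            g_j = Batch(θ_j) + ξ_j, with fresh ξ_j ~ N(0, s²I)
            θ_{j+1} = θ_j - g_j / L
        skip mB transitions
        for j = 0, ..., m-1 do  h_j = Batch(θ_j)         ▷ audit
        if Σ_j ‖g_j - h_j‖² ≤ αmε² then                  ▷ accept
            append θ_0, ..., θ_{m-1} to A and set θ = θ_m
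    θ^(m) = uniformly random entry of A (0 if A is empty)
skip nB transitions
for each m do  u^(m) = mean of n calls of Batch(θ^(m))   ▷ validation
Output: θ^(m) for the largest m with ‖u^(m)‖ ≤ ε/2 (0 if there is none).
```

The Gaussian noise keeps the iterates nearly independent of the data for $m$ steps. The method therefore waits for mixing twice per epoch, rather than at every step. The audit discards the epochs that went wrong. In total, the method uses at most $6nB\log_2(2n)$ transitions.

We analyse it under the following assumptions.

**Assumption 1.** The function $f$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** There is $v>0$ such that, for all $B\ge1$,

$$\rho(B):=\sup_{\theta\in\mathbb R^d}\ \mathbb E\Big\|\frac1B\sum_{t=1}^B\nabla f(\theta,Z_t)-\nabla f(\theta)\Big\|^2\le\frac vB .$$

**Assumption 3.** For some $\tau\in\mathbb N\cup\{\infty\}$, we have $\sup_{z,z'}\mathrm{TV}(Q^\tau(z,\cdot),Q^\tau(z',\cdot))\le1/2$. For $\tau=\infty$ this imposes nothing.

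In Assumption 2 the point $\theta$ is deterministic and the expectation is unconditional. Throughout, $K:=L\Delta/\varepsilon^2\ge1$ and $V:=v/\varepsilon^2$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

**Theorem 1 (Convergence of Algorithm 1).** Let Assumptions 1, 2, 3 hold, and put $\tilde\tau:=\tau\lceil\log_2(300n)\rceil$. If

$$B\ \ge\ \beta^{-2}\Big(V+\min\big\{\tilde\tau,\ \sqrt{\tilde\tau dV},\ ndV\big\}\Big),\tag{2}$$

then Algorithm 1 succeeds with probability at least $0.9$.

**Discussion.** Given a budget $T$, one takes the largest $B$ that fits. Neither $v$ nor $\tau$ is an input.

If the variance of a single gradient under $\mu$ is at most $\sigma^2$, then Assumption 2 holds with $v=C\tau\sigma^2$ (Appendix B.2). Theorem 1 then recovers the rate of Beznosikov et al. (2023), without an almost sure noise bound and without knowledge of $\tau$. It improves on that rate when $v\ll\tau\sigma^2$ and $\sigma\gg\varepsilon$. For comparison, the rate stated by Chernyavskiy et al. contains a term corresponding to $d^2\tau^2R^4/\varepsilon^4$ iterations, where $R$ bounds all stochastic gradients.

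### 3.2 Matching lower bound

**Theorem 2 (Lower bound).** Let $\lambda:=\log(2d+V)$ and suppose that $d\ge K\ge C\lambda^2$. For every $\tau\in\mathbb N\cup\{\infty\}$ and every method with

$$T\le c\lambda^{-6}K\Big(1+V+\min\big\{\tau,\sqrt{\tau dV},KdV\big\}\Big),\tag{3}$$

there is an instance satisfying Assumptions 1, 2, 3 on which the method fails with probability at least $2/3$.

If the summand $V$ is omitted from (3), the instance can be chosen so that, in addition, every $f(\cdot,z)$ is $L$-smooth, the stochastic gradients are uniformly bounded, and the chain is uniformly geometrically ergodic.

**Corollary 1 (Minimax complexity).** Under the conditions of Theorem 2, and for $V\ge1$, the complexity $T^\star$ is as follows, up to a factor polynomial in $\lambda$.

| Mixing time | $T^\star$ |
|---|---|
| $\tau\le V$ | $vL\Delta/\varepsilon^4$ |
| $V\le\tau\le dV$ | $\tau L\Delta/\varepsilon^2$ |
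| $dV\le\tau\le K^2dV$ | $\sqrt{\tau dv}\,L\Delta/\varepsilon^3$ |
| $K^2dV\le\tau\le\infty$ | $dvL^2\Delta^2/\varepsilon^6$ |

**Discussion.** The first two rows are what mini-batching with a burn-in before each step would suggest. The last two rows are the main finding. They are consistent with the known lower bounds that are linear in $\tau$, because those bounds fix $\sigma$ and allow $v$ to grow with $\tau$.

The hardness does not require a long autocorrelation time. Add to the hard instance a term $\langle\zeta_t,\theta\rangle$, with $\zeta_t$ i.i.d., centred and of norm $\sqrt v$. This cannot help a method, which could add the term itself. Afterwards, every batch average at every fixed point has at most twice the variance it would have with independent samples.

The hard objective consists of about $K$ *locks* that must be opened in order. The chain *jams* one lock in every $M$. In a jammed lock, the first gradient is wrong by only about $\varepsilon/\sqrt d$. The sample loss then doubles this error repeatedly and leads the method into a dead end. The doubling takes place only at points correlated with the initial error, so a fixed point almost never sees it.

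The jam advances by one lock every $w$ transitions, and a method that has reached it cannot overtake it. A fixed point sees noise for a fraction $1/M$ of the time, in bursts of length $w$. Hence $v\approx w\varepsilon^2/(dM)$ and $\tau\approx Mw$. Maximizing $w$ over $1\le M\lesssim K$ gives the minimum in (3).

The same arguments cover slower rates of decay.

**Corollary 2 (Arbitrary rate of decay).** Let Assumption 1 hold and let the stream be any stationary process. Algorithm 1 succeeds with probability at least $0.9$ as soon as $\rho(B)\le\beta^2\varepsilon^2/(dn)$. For fixed $\gamma\in(0,1]$ and $d\ge K\ge C\gamma^{-2}\log^2(2d+V)$, the class defined by Assumption 1 and $\rho(B)\le vB^{-\gamma}$ has

$$T^\star=\tilde\Theta\big(K+K(dKV)^{1/\gamma}\big).$$

### 3.3 Other optimizers and policy optimization

The upper bounds rest on a lemma that is specific neither to gradient descent nor to problem (1). We call estimates $\hat g_j$ *$\rho$-accurate in open loop* if

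$$\mathbb E\|\hat g_j(\vartheta_0,\dots,\vartheta_j;W)-\nabla f(\vartheta_j)\|^2\le\rho$$

for every $j$ and every deterministic sequence $\vartheta_0,\dots,\vartheta_j$.

**Lemma 1 (From open loop to closed loop).** Let $\theta_0$ be fixed, and let each $\theta_j$ be a measurable function of $g_0,\dots,g_{j-1}$. Let $\xi_j\sim\mathcal N(0,s^2I)$ be independent of each other and of $W$. Consider the two runs

$$\text{real: }\ g_j=\hat g_j(\theta_0,\dots,\theta_j;W)+\xi_j,\qquad\quad\text{ideal: }\ g_j=\nabla f(\theta_j)+\xi_j .$$

If the estimates are $\rho$-accurate in open loop, then the two laws of $(W,g_0,\dots,g_{m-1})$ are within total variation distance $\sqrt{m\rho}/(2s)$.

Thus any guarantee that Adam, or another optimizer, has under i.i.d. Gaussian noise carries over, with this additional failure probability. For gradient descent we obtain the following.

**Corollary 3.** Let Assumption 1 hold, take $n,s$ from Algorithm 1, and suppose that the estimates are $\rho$-accurate in open loop with $\rho\le\beta^2\varepsilon^2/(dn)$. Run $\theta_{j+1}=\theta_j-(\hat g_j+\xi_j)/L$ from $\theta_0=0$. Then a uniformly chosen point among $\theta_0,\dots,\theta_{n-1}$ is $\varepsilon$-stationary with probability at least $0.99$.

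In reinforcement learning, it therefore suffices to bound the error of a policy gradient estimator for policy schedules fixed in advance. Whether such a bound holds is a property of the environment, which we assume here and do not derive.

Corollary 3 also quantifies the value of a replay buffer, which the model of Section 2.1 excludes. If old samples can be differentiated again, one stored batch of size $\mathcal O(1+dKV)$ serves all steps. By Theorem 2, at $\tau=\infty$ this saves a factor $\tilde\Omega(K)$ in transitions over every method without replay.

## 4 Conclusion

We determined, up to logarithms, the complexity of smooth non-convex optimization in terms of the accuracy of batch averages and the mixing time. Mixing is not needed for polynomial complexity. Its absence costs a factor $dL\Delta/\varepsilon^2$ over the independent case, and one method is near-optimal for every mixing time. The lower bound in dimensions below $L\Delta/\varepsilon^2$, the exact logarithmic factors and the convex case are not settled here.

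## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

R. Bassily and Y. Freund. Typical stability. arXiv preprint, 2016.

A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

Y. A. Biyikoglu and R. Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433, 2026.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

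S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

A. Chernyavskiy, A. Veprikov, V. Solodkin, A. Beznosikov, and A. Panov. An out-of-shelf multi-level Monte Carlo approach for average-reward reinforcement learning.

R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22, 2012.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

G. Fort, A. Juditsky, and J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.

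I. A. Ibragimov. Some limit theorems for stationary processes. *Theory of Probability and its Applications*, 7, 1962.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. arXiv:2201.08704, 2022.

R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.

B. Prokhorov, S. Chebykin, A. Gasnikov, and A. Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160, 2026.

D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 1994.

---

# Supplementary Material

## A Related work

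**Optimization with Markovian noise.** Duchi et al. (2012), Dorfman & Levy (2022), Even (2023) and Beznosikov et al. (2023) obtain complexities linear in the mixing time. Sarkar et al. (2026) prove sharp bounds of this kind under the Polyak–Łojasiewicz condition, including for heavy tails. Prokhorov et al. (2026) show that zero-order methods are insensitive to $\tau$ when $\tau$ is below the dimension. Two recent works weaken mixing for convex objectives. Fort et al. (2026) assume a conditional forgetting property, and Biyikoglu & Srikant (2026) assume a solution of the Poisson equation that is Lipschitz in the parameter. These hypotheses control the noise at data-dependent points. Assumption 2 does not.

**Adaptive data analysis.** Adding noise to keep adaptive queries valid goes back to Dwork et al. (2015). Bassily & Freund (2016) and Kontorovich et al. (2022) study dependent data under the hypothesis that fixed queries concentrate, and are the closest in spirit to our setting. Livni (2022) connects gradient descent with adaptive data analysis for independent samples. Lemma 1 gives a form of replicability (Impagliazzo et al., 2022). Its proof is a standard change of measure. Taking the divergence from the ideal run, so that only mean squared errors along that run appear, follows Chen et al. (2023). The final validation step of Algorithm 1 follows Ghadimi & Lan (2013).

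**Lower bounds.** Objectives that reveal hidden directions one at a time are due, in this setting, to Carmon et al. (2020). Our proof of the term $KV$ adapts the Bernoulli masking of Arjevani et al. (2023). Recognizing a query by its correlation with earlier noise is the idea behind fingerprinting (Bun et al., 2014). To our knowledge, the moving jam, the amplification of errors by a smooth sample loss, and the last two rows of Corollary 1 are new.

## B Auxiliary Lemmas and Facts

### B.1 Descent inequality

If $f$ is $L$-smooth, then for all $\theta,g\in\mathbb R^d$,

$$\|\nabla f(\theta)\|^2\le 2L\big(f(\theta)-f(\theta-g/L)\big)+\|g-\nabla f(\theta)\|^2 .$$

### B.2 Decoupling

Assumption 3 implies $\sup_z\mathrm{TV}(Q^t(z,\cdot),\mu)\le2^{-\lfloor t/\tau\rfloor}$. Consider $k$ segments of the chain at deterministic times, separated by gaps of at least $t$ transitions. By the Markov property and induction, their joint law is within total variation distance $(k-1)2^{-\lfloor t/\tau\rfloor}$ of the product of their marginal laws (see Yu, 1994).

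The covariance inequality of Ibragimov (1962) gives $|\mathrm{Cov}(g(Z_1),g(Z_{1+t}))|\le2\cdot2^{-\lfloor t/\tau\rfloor/2}\,\mathrm{Var}_\mu(g)$ for real square-integrable $g$. Summing over lags and coordinates shows that $v=C\tau\sigma^2$ is admissible.

### B.3 Spherical caps

If $\omega$ is uniform on the unit sphere of $\mathbb R^D$, $\|u\|\le 1$ and $0<t\le1/\sqrt2$, then $\mathbb P\{\langle\omega,u\rangle\ge t\}\le e^{-Dt^2/2}$ (Ball, 1997).

The unit vectors within distance $1/4$ of a fixed point $x$ have pairwise inner products at least $7/8$. Hence $\mathbb P\{\|\omega-x\|\le1/4\}\le e^{-D/4}$.

## C Proof of the convergence rate of Algorithm 1

### C.1 Notations

We write $\rho=\rho(B)$. The timetable of Algorithm 1 is deterministic. By stationarity, a call of $\mathrm{Batch}$ has mean squared error at most $\rho$ whenever its argument is independent of the data it reads. We also use $ds^2=\beta\varepsilon^2$ and $L\Delta\le\alpha n\varepsilon^2$.

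### C.2 Technical lemmas

*Proof of Lemma 1.* The element $W$ has the same law in both runs. Given $(W,g_0,\dots,g_{j-1})$, the vector $g_j$ is Gaussian with covariance $s^2I$ in both runs, and only the means differ. By the chain rule,

$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\frac1{2s^2}\sum_{j=0}^{m-1}\mathbb E_{\text{ideal}}\|\hat g_j(\theta_0,\dots,\theta_j;W)-\nabla f(\theta_j)\|^2 .$$

In the ideal run, the iterates are functions of the $\xi_j$ alone, so they are independent of $W$. Each expectation is therefore at most $\rho$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ completes the proof. □

*Proof of Corollary 3.* Let $J$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. In the ideal run, summing B.1 gives

$$\mathbb E\|\nabla f(\theta_J)\|^2\le 2L\Delta/n+ds^2\le3\alpha\varepsilon^2.\tag{4}$$

The hypothesis reads $n\rho\le\beta s^2$. By Markov's inequality and Lemma 1, the real run fails with probability at most $3\alpha+\sqrt\beta/2<0.01$. □

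**Lemma 2.** Let Assumption 1 hold and let $n\rho\le\beta s^2$. Then Algorithm 1 succeeds with probability at least $0.99$.

*Proof.* Level $m=n$ consists of one epoch started at $0$. If this epoch is accepted, its candidate is $\theta_J$, with $J$ as above. Consider three events:

- the epoch is accepted;
- $\|\nabla f(\theta_J)\|\le\varepsilon/4$;
- the validation average of level $n$, evaluated at $\theta_J$, is within $\varepsilon/4$ of $\nabla f(\theta_J)$.

On their intersection the algorithm outputs $\theta_J$ and succeeds, whatever the other levels have done.

Apply Lemma 1 with $W$ equal to the whole chain. In the ideal run, all iterates are independent of the chain. Hence $\mathbb E\|g_j-h_j\|^2\le ds^2+\rho\le2\beta\varepsilon^2$. By convexity, the validation average has mean squared error at most $\rho\le\beta\varepsilon^2$. By Markov's inequality and (4), the three events fail with probabilities at most $2\beta/\alpha$, $48\alpha$ and $16\beta$. Passing to the real run adds at most $\sqrt\beta/2$. The total is below $0.01$. □

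**Lemma 3.** Let Assumptions 1 and 3 hold. Suppose that $\rho\le\beta\varepsilon^2$, that $mB\ge\tilde\tau$, and that either $m=1$ or $m\rho\le\beta s^2$. Then $\mathbb P\{\|\nabla f(\theta^{(m)})\|>\varepsilon/4\}\le0.05$.

*Proof.* Level $m$ reads $2n/m$ segments, separated by gaps of $mB\ge\tilde\tau$ transitions. By B.2, we may treat these segments as independent at a cost of $2n/(300n)<0.007$ in probability.

Fix an epoch and condition on its starting point, which is independent of the epoch's two segments. If $m=1$, then $\mathbb E\|g_0-h_0\|^2\le ds^2+4\rho\le5\beta\varepsilon^2$. If $m\ge2$, the same bound holds for every $j$ in the ideal run of Lemma 1, with $W$ the pair of segments. That run is within $\sqrt\beta/2$ of the real one. In both cases, the epoch is rejected with probability at most $5\beta/\alpha+\sqrt\beta/2\le0.01$. Markov's inequality for the number of rejected epochs gives $\mathbb P\{|A|<n/2\}\le0.02$.

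The accepted epochs concatenate into a single path from $0$. Summing B.1 along it and using the acceptance test,

$$\sum_{\theta\in A}\|\nabla f(\theta)\|^2\le2L\Delta+2\alpha n\varepsilon^2+2\sum\|h_j-\nabla f(\theta_j)\|^2,$$

where the last sum runs over all $n$ audits of the level. Each audit segment is independent of the points it audits. The expectation of the right side is therefore at most $(4\alpha+2\beta)n\varepsilon^2\le5\alpha n\varepsilon^2$. It follows that

$$\mathbb E\big[\|\nabla f(\theta^{(m)})\|^2\,\mathbf 1\{|A|\ge n/2\}\big]\le10\alpha\varepsilon^2 .$$

The probability in the statement is thus at most $0.007+0.02+160\alpha<0.05$. □

### C.3 Proof of Theorem 1

By (2), $\rho\le v/B\le\beta^2\varepsilon^2$. Let $m$ be the least level with $mB\ge\tilde\tau$, and let $m=n$ if there is none.

Suppose that $m\ge2$. Then $B<\tilde\tau$ and $m\le\min\{n,2\tilde\tau/B\}$. Since $B<\tilde\tau$, the minimum in (2) is attained by its second or third term. In the former case $mdV/B\le2\tilde\tau dV/B^2\le2\beta^4$. In the latter case $mdV/B\le ndV/B\le\beta^2$. Either way, $m\rho\le\beta^2\varepsilon^2/d=\beta s^2$.

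If $m=n$, Lemma 2 finishes the proof. If $m<n$, then $mB\ge\tilde\tau$, so Lemma 3 gives $\|\nabla f(\theta^{(m)})\|\le\varepsilon/4$ with probability at least $0.95$.

In this case the last pause has length $nB\ge\tilde\tau$. At a cost of $1/(300n)$ in probability, we may treat the validation data as independent of all candidates. There are $\log_2(2n)\le n$ candidates. By Assumption 2 and Markov's inequality, some validation error exceeds $\varepsilon/4$ with probability at most $n\cdot16v/(nB\varepsilon^2)\le16\beta^2$.

Outside these events, $\theta^{(m)}$ passes validation, and every candidate that passes has gradient norm at most $3\varepsilon/4$. The total failure probability is below $0.1$. □

## D Proof of the lower bound

We derive the lower bounds from the following statement.

**Proposition 1.** There are absolute constants $c_*\le1$ and $C_*,C\ge1$ with the following property. Let $\lambda\ge\log(2d)$, $d\ge K\ge C\lambda^2$ and $N=\lfloor c_*K/\lambda^2\rfloor$. Let $M\le N/10$ and $w\le e^{3\lambda}$ be positive integers. Every method with $T\le Nw/20$ fails with probability at least $2/3$ on some instance such that:

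- Assumption 1 holds, and Assumption 3 holds with $\tau=Mw$;
- the sample losses are $L$-smooth and have uniformly bounded gradients;
- $\rho(B)\le\dfrac{C_*\lambda^2\varepsilon^2}{dM}\min\{1,w/B\}$ for all $B$.

### D.1 Notations

We first build the instance at unit scale. The constant in $K\ge C\lambda^2$ is chosen last. In particular, we may assume $N\ge20$ and $\lambda\ge1$.

**Dimensions.** Put $D_0=\lceil40\lambda\rceil$ and $D=\lfloor d/(4\lambda)\rfloor$. Let $\ell$ be the largest integer with $2^{1-\ell}\ge\sqrt{16000\lambda/D}$, and set $\delta_i=2^{i-\ell}$ for $1\le i\le\ell$. Then

$$2\le\ell\le2\lambda,\qquad \delta_\ell=1,\qquad 1/d\le\delta_1^2\le C\lambda^2/d,\qquad (D-1)\delta_1^2/800\ge10\lambda.\tag{5}$$

By the choice of the last constant, $\delta_1$ is smaller than any absolute constant we need. The variable is $\theta=(x,y)$, with blocks $x_1,\dots,x_N\in\mathbb R^{D_0}$ and $y_1,\dots,y_\ell\in\mathbb R^D$. For $c_*\le1/82$ these use at most $d$ coordinates. The remaining coordinates play no role.

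**Building blocks.** In any dimension, define

$$\Psi(u)=(1-16\|u\|^2)_+^3,\qquad\Phi(u)=(1-\|u\|^2/16)_+^3 .$$

They are supported in the balls of radius $1/4$ and $4$. Write $\|g\|_{C^2}$ for the supremum of $|g|+\|\nabla g\|+\|\nabla^2g\|_{\rm op}$. Both functions have $C^2$ norm at most $C$.

Let $\Upsilon(u)$ equal $0$ for $\|u\|\le1$, $(\|u\|-1)^2/2$ for $1\le\|u\|\le2$, and $\|u\|-3/2$ for $\|u\|\ge2$. This function is convex, $1$-Lipschitz and $1$-smooth.

Fix three smooth functions from $\mathbb R$ to $[0,1]$:

- $\Gamma$ equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/9,\infty)$;
- $\chi_+$ equals $1$ on $[1/20,1]$ and vanishes outside $[0,2]$;
- $\chi_\circ$ equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$.

**Keys and gates.** An instance is specified by unit vectors $a_k\in\mathbb R^{D_0}$ (keys) and $p_{k,i}\in\mathbb R^D$ (centres), for $k\le N$ and $i\le\ell$. Put $q_j(x)=\Psi(x_j-a_j)$ and

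$$U(x,y)=\sum_{j=1}^N\big(\Upsilon(x_j)-q_j(x)\big)+\sum_{i=1}^\ell\Upsilon(y_i),\qquad G_k(x)=\sum_b\Gamma\big(\|q(x)-b\|^2\big).$$

The last sum runs over the vectors $b\in\{0,1\}^N$ whose first zero is in position $k$. Terms with different $b$ have disjoint supports, and hence so do the gates $G_k$.

**Locks.** For $p=(p_1,\dots,p_\ell)$, define the *links*, as functions of $y$, by

$$S_0(p)=-\Phi(y_1-p_1),\qquad S_i(p)=-\Psi(y_i-p_i)\,\Phi(y_{i+1}-p_{i+1})\quad(1\le i<\ell).$$

With $p_k=(p_{k,1},\dots,p_{k,\ell})$ and $\eta=c_0/\lambda$ for a small absolute constant $c_0$, set

$$\Lambda_k=\sum_{i=0}^{\ell-1}S_i(p_k)-\Psi(y_\ell-p_{k,\ell})\,\Phi(x_k-a_k),\qquad F=U+\eta\sum_{k=1}^NG_k\Lambda_k .$$

**Decoys.** Fix a lock and drop the index $k$. A *decoy* $p'=(p_1',\dots,p_\ell')$ has independent components, with $p_i'$ uniform among the unit vectors at distance $\delta_i$ from $p_i$. The unit vector $\nu_i=(p_i'-p_i)/\delta_i$ has two decompositions,

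$$\nu_i=-\tfrac{\delta_i}2p_i+\sqrt{1-\delta_i^2/4}\;\omega_i=\tfrac{\delta_i}2p_i'+\sqrt{1-\delta_i^2/4}\;\omega_i',\tag{6}$$

with unit vectors $\omega_i\perp p_i$ and $\omega_i'\perp p_i'$. Given $p_i$, the vector $\omega_i$ is uniform on the unit sphere of $p_i^\perp$. If $p_i$ is itself uniform, the pair $(p_i,p_i')$ is exchangeable. In that case, given $p_i'$, the vector $\omega_i'$ is uniform on the unit sphere of $p_i'^\perp$.

Put $\zeta_i=\langle\nu_i,y_i\rangle/\delta_i$, $\chi_0=1$, and $\chi_i=\chi_+(\zeta_i)\chi_\circ(\zeta_{i+1})$ for $1\le i<\ell$. Define

$$E_i=S_i(p')-S_i(p),\qquad H=\sum_{i=0}^{\ell-1}\chi_iE_i .$$

We write $H_k$ for this function in lock $k$. We call $y$ *typical for $\omega$* if $|\langle\omega_i,y_i\rangle|\le\delta_1\|y_i\|/20$ for all $i$, and likewise for $\omega'$. By B.3 and (5), a fixed $y$ is atypical with probability at most $2\ell e^{-10\lambda}$ when these vectors are uniform as above.

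**The chain.** A state $z$ consists of a clock $r\in\{0,\dots,Mw-1\}$ and one decoy for each lock. Under $\mu$, the clock is uniform and the decoys are drawn independently. A transition is as follows.

- With probability $1/(Mw)$ there is a *reset*: the new state is drawn from $\mu$.
- Otherwise the clock advances by one modulo $Mw$. If its new value is divisible by $w$, there is a *tick*, and all decoys are drawn afresh.

Both kinds of transition preserve $\mu$. An integer $k$ is *jammed* if $k\equiv\lfloor r/w\rfloor\pmod M$. The sample loss and the objective are

$$F(\theta,z)=F(\theta)+\eta\sum_{k\le N\ \text{jammed}}G_kH_k,\qquad\bar F(\theta)=\mathbb E_{Z\sim\mu}F(\theta,Z).$$

### D.2 Technical lemmas

**Lemma 4 (Decoys).** For every lock and every decoy:

(a) $|H|+\|\nabla H\|\le C$ and $\|\nabla^2H\|_{\rm op}\le C\ell$.

(b) If $y$ is typical for $\omega$, then $|H(y)|+\|\nabla H(y)\|\le C\delta_1$.

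(c) If $y$ is typical for $\omega'$, then $\Lambda+H=\sum_{i=0}^{\ell-1}S_i(p')$ in a neighbourhood of $(x,y)$, for every $x$.

*Proof.* (a) We have $|E_0|+\|\nabla E_0\|\le C\delta_1$ and $\|\nabla^2E_0\|_{\rm op}\le C$. For $i\ge1$, the link $S_i(p')$ is a translate of $S_i(p)$ by a vector of norm at most $3\delta_i$. Hence $\|\nabla E_i\|\le C\delta_i$ and $\|\nabla^2E_i\|_{\rm op}\le C$. Since all centres and decoys are unit vectors,

$$\|y_j-p_j'\|^2-\|y_j-p_j\|^2=-2\delta_j^2\zeta_j .$$

On the support of $\chi_i$, this is $\mathcal O(\delta_i^2)$ for $j=i,i+1$. The functions $\Psi$ and $\Phi$ are Lipschitz in the squared norm, so $|E_i|\le C\delta_i^2$ there. Also $\|\nabla\chi_i\|\le C/\delta_i$ and $\|\nabla^2\chi_i\|_{\rm op}\le C/\delta_i^2$. By the product rule, the value, gradient and Hessian of $\chi_iE_i$ are bounded by $C\delta_i^2$, $C\delta_i$ and $C$. Sum over $i$ and use $\sum_i\delta_i\le2$.

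For the other two parts, call $y_i$ *close* if it is within distance $1/4$ of $p_i$ or of $p_i'$. If $1\le i<\ell$ and $y_i$ is not close, then $E_i$ vanishes near $y$.

Suppose that $y_i$ is close, with $1\le i\le\ell$. Then $\|y_i\|\le5/4$. Since $\langle p_i,p_i'\rangle\ge1/2$, both $\langle p_i,y_i\rangle$ and $\langle p_i',y_i\rangle$ lie in $[1/4,5/4]$. By (6),

$$\zeta_i\in\big[-\tfrac{11}{16},-\tfrac1{16}\big]\ \text{ in case (b)},\qquad\zeta_i\in\big[\tfrac1{16},\tfrac{11}{16}\big]\ \text{ in case (c)}.\tag{7}$$

(b) For each $1\le i<\ell$, either $E_i$ or $\chi_i$ vanishes near $y$. Thus $H=E_0$ near $y$.

(c) Let $1\le i<\ell$. If $y_i$ is not close, or if $\|y_{i+1}\|>5$, then $E_i$ vanishes near $y$. Otherwise (7) holds, and (6) gives $|\zeta_{i+1}|\le5/2+1/4<3$, so $\chi_i=1$ near $y$. In all cases $\chi_iE_i=E_i$ near $y$.

It remains to show that the last term of $\Lambda$ vanishes near $y$. We have $\delta_\ell=1$ and $\langle\nu_\ell,p_\ell\rangle=-1/2$. So $\|y_\ell-p_\ell\|\le1/4$ would give $\zeta_\ell\le-1/4$, contradicting (7). □

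**Lemma 5 (Landscape).** For small enough $c_0$ there are absolute constants $C_0$ and $c_1\le1$ such that:

(a) $F$, $\bar F$ and every $F(\cdot,z)$ are $C_0$-smooth, have uniformly bounded gradients, and have initial gap at most $2N$.

(b) $\|\nabla F(x,y)\|\ge c_1\eta$ whenever $q_N(x)=0$.

*Proof.* (a) The Jacobian of $q$ is block diagonal with norm at most $C$. The Hessian of $\Gamma(\|q(x)-b\|^2)$ is the sum of a bounded matrix conjugated by this Jacobian and a block diagonal matrix with bounded blocks. Hence $\|G_k\|_{C^2}\le C$.

Also $\|\Lambda_k\|_{C^2}+\|H_k\|_{C^2}\le C\ell\le C\lambda$, and the gates have disjoint supports. We can therefore choose $c_0$ so that

$$\|F-U\|_{C^2}\le\tfrac12,\qquad\|F(\cdot,z)-U\|_{C^2}\le\tfrac12\quad\text{for all }z.\tag{8}$$

The function $U$ is a sum over separate blocks. It is $C$-smooth, has a bounded gradient, and satisfies $U(0)=0$ and $U\ge-N$. This proves (a).

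(b) For $t=16\|u\|^2\le1$,

$$\|\nabla\Psi(u)\|=24(1-t)^2\sqrt t\ \ge\ 8\Psi(1-\Psi)\ \ge\ 4\min\{\Psi,1-\Psi\}.$$

The convex function $\Upsilon$ is minimized at every unit vector, so it is non-decreasing along rays from $a_j$. The derivative of $U$ in block $x_j$, in the direction away from $a_j$, is therefore at least $4\min\{q_j,1-q_j\}$. Thus $\|\nabla U\|\ge4\,\mathrm{dist}(q,\{0,1\}^N)$. If this distance is at least $1/4$, then (8) gives $\|\nabla F\|\ge1/2$.

Otherwise $\|q-b\|<1/4$ for some $b\in\{0,1\}^N$. Since $q_N=0$, we have $b_N=0$. Let $k$ be the position of the first zero of $b$. Near the point, $F=U+\eta\Lambda_k$.

Write $p_i=p_{k,i}$, $y_{\ell+1}=x_k$ and $p_{\ell+1}=a_k$. Let $i\le\ell+1$ be the first index with $\Psi(y_i-p_i)<1/4$. It exists because $q_k<1/4$, and it satisfies $\|y_i-p_i\|\ge1/8$. Differentiate $F$ in block $y_i$, in the direction away from $p_i$. Every term contributes a non-negative amount.

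- If $\|y_i\|\ge2$, then $\Upsilon(y_i)$ contributes at least $(\|y_i\|-1)/(\|y_i\|+1)\ge1/3$.
- If $\|y_i\|<2$, then $\|y_i-p_i\|\in[1/8,3]$. On this range the radial derivative of $-\Phi$ is at least $c$. The factor multiplying $-\Phi(y_i-p_i)$ in $\Lambda_k$ is at least $1/4$, by the minimality of $i$. This term contributes at least $c\eta/4$. □

**Lemma 6 (Noise at a fixed point).** For any keys and centres, the chain satisfies Assumption 3 with $\tau=Mw$. For every $\theta$ and $B$,

$$\|\nabla\bar F(\theta)-\nabla F(\theta)\|\le C\eta\delta_1,\qquad\mathbb E\Big\|\frac1B\sum_{t=1}^B\nabla F(\theta,Z_t)-\nabla\bar F(\theta)\Big\|^2\le\frac{C\eta^2\delta_1^2}{M}\min\Big\{1,\frac wB\Big\}.$$

*Proof.* Two copies of the chain can be coupled at the first reset, and $(1-\frac1{Mw})^{Mw}\le1/e$. This gives Assumption 3.

Fix $\theta=(x,y)$. At most one gate $G_k$ has $x$ in its support. If there is none, there is no noise at $\theta$. Otherwise,

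$$X_t:=\nabla F(\theta,Z_t)-\nabla F(\theta)=I_tY_t,$$

where $I_t$ indicates that $k$ is jammed at time $t$, and $Y_t=\eta\nabla(G_kH_k)(\theta)$ is evaluated with the current decoy. Given the clock path and the reset times, each decoy has its stationary law. By Lemma 4(a), Lemma 4(b) and (5), the conditional second moment of $Y_t$ is at most

$$C\eta^2\big(\delta_1^2+2\ell e^{-10\lambda}\big)\le C\eta^2\delta_1^2=:\varsigma^2 .$$

Hence $\mathbb E\|X_t\|^2\le\varsigma^2/M$. This gives the first inequality, and the second one with the minimum replaced by $1$.

If a reset occurs between times $1$ and $1+u$, then $Z_1$ and $Z_{1+u}$ are independent with law $\mu$. If none occurs, each still has law $\mu$. By the Cauchy–Schwarz inequality, conditionally on the clock,

$$\mathbb E\langle X_1-\mathbb EX_1,\ X_{1+u}-\mathbb EX_1\rangle\le\Big(1-\frac1{Mw}\Big)^u\varsigma^2\,\mathbb P\{I_1=I_{1+u}=1\mid\text{no reset}\}.$$

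Without resets, $k$ is jammed exactly $w$ times in any $Mw$ consecutive steps. Also $\mathbb P\{I_1=1\}=1/M$. The right sides therefore sum over $u\ge0$ to at most

$$\frac{\varsigma^2w}M\sum_{j\ge0}e^{-j}\le\frac{2\varsigma^2w}M .$$

So the variance of an average of $B$ terms is at most $4\varsigma^2w/(MB)$. □

**Lemma 7 (The jam cannot be overtaken).** Draw all keys and centres independently and uniformly. Let $M\le N/10$, $w\le e^{3\lambda}$ and $1\le T\le Nw/20$. With probability at least $2/3$, the output of any method after $T$ transitions satisfies $q_N=0$.

*Proof.* We define a *frontier* $\varphi_t$ that does not depend on the method. Let $\varphi_1$ be the least positive integer jammed at time $1$. After a tick or a reset, let $\varphi_t$ be the least jammed integer above $\varphi_{t-1}$. Otherwise let $\varphi_t=\varphi_{t-1}$. The frontier is always jammed, and its decoy does not change while it remains the frontier.

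A tick has probability at most $1/w$ and advances the frontier by one. A reset has probability $1/(Mw)$ and advances it by at most $M$. Hence $\mathbb E\varphi_T\le M+2T/w\le N/5$, and $\mathbb P\{\varphi_T>N\}\le1/5$.

Condition on the clock path, the reset times and the randomness of the method, and suppose that $\varphi_T\le N$. These variables are independent of the keys, the centres and the successive draws of decoys. Let $\mathcal H_t$ be the $\sigma$-field generated by

- the keys, centres and all decoys of the locks $k<\varphi_t$, and
- the decoy $p'$ of lock $\varphi_t$ in use at time $t$.

These $\sigma$-fields increase with $t$. Different locks are independent. So, given $\mathcal H_t$, the keys $a_j$ with $j\ge\varphi_t$ are uniform, and the vectors $\omega_i'$ of the frontier's decoy are uniform on the unit spheres of $p_i'^\perp$.

Define a surrogate loss $\tilde F_t$ from $F(\cdot,Z_t)$ by two changes. First, replace $q_j$ by $0$ for all $j\ge\varphi_t$, both in $U$ and in the gates. Second, replace $\Lambda_{\varphi_t}+H_{\varphi_t}$ by $\sum_{i=0}^{\ell-1}S_i(p')$. The first change makes every gate $G_k$ with $k>\varphi_t$ vanish, since its vectors $b$ have $b_{\varphi_t}=1$. Consequently $\tilde F_t$ is $\mathcal H_t$-measurable.

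Run the method against $\tilde F_1,\dots,\tilde F_T$. Its query $(x,y)$ at time $t$ is $\mathcal H_t$-measurable. Call the query *good* if $\|x_j-a_j\|>1/4$ for all $j\ge\varphi_t$ and $y$ is typical for $\omega'$. By B.3, it is not good with probability at most $(N+2\ell)e^{-10\lambda}$. The same holds for the output, regarded as one more query at time $T$. Since $N\le e^\lambda$, $\ell\le2\lambda$ and $T+1\le e^{4\lambda}$, all queries are good except with probability at most $5e^{-5\lambda}<1/10$.

By Lemma 4(c), $\tilde F_t$ and $F(\cdot,Z_t)$ agree in a neighbourhood of a good query. If all queries are good, induction on $t$ shows that the real run coincides with the surrogate run. The output is then good, so it has $q_N=0$. The exceptional probability is at most $1/5+1/10<1/3$. □

### D.3 Proof of Theorem 2

*Proof of Proposition 1.* Since $\delta_1$ is small, Lemmas 5 and 6 give $\|\nabla\bar F\|\ge c_1\eta/2$ wherever $q_N=0$. Put $R=4\varepsilon/(c_1\eta)$ and

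$$f(\theta,z)=\frac{C_0R^2}L\,F\Big(\frac{L\theta}{C_0R},z\Big).\tag{9}$$

This rescaling multiplies gradients by $R$ and makes the sample losses $L$-smooth. The initial gap is at most $2NC_0R^2/L\le CN\lambda^2\varepsilon^2/L$, which is at most $\Delta$ for small enough $c_*$. By Lemma 6 and (5), $\rho(B)$ satisfies the stated bound.

By Lemma 7, the output satisfies $\|\nabla f\|\ge2\varepsilon$ with probability at least $2/3$, on average over the keys and centres. The same then holds for some fixed choice of them. □

*The term $K(1+V)$.* Take $\lambda=\log(2d+V)$. For real $w\in[1,e^{3\lambda}]$, let the $Z_t$ be i.i.d. Bernoulli variables with mean $1/w$, and use the loss

$$F(\theta,z)=U+zw\,(F-U).$$

Its mean is $F$. By (8), the variance of its gradient is at most $w-1$. Draw the keys and centres uniformly. Put $\varphi_t=1+Z_1+\dots+Z_t$, and let $\mathcal H_t$ be generated by the keys and centres of the locks $k<\varphi_t$. For $T\le Nw/20$ we have $\mathbb E\varphi_T\le N/10$, so $\mathbb P\{\varphi_T>N\}\le1/10$.

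Condition on the $Z_t$ and on the randomness of the method. Define the surrogate at time $t$ by replacing $q_j$ with $0$ for $j\ge\varphi_{t-1}$. It involves no lock beyond $\varphi_{t-1}$, and it involves lock $\varphi_{t-1}$ only if $Z_t=1$. It is therefore $\mathcal H_t$-measurable.

In the surrogate run, the query at time $t$ is $\mathcal H_{t-1}$-measurable. It satisfies $\|x_j-a_j\|>1/4$ for all $j\ge\varphi_{t-1}$, except with probability $Ne^{-10\lambda}$. As in Lemma 7, with probability at least $2/3$ the two runs coincide and the output has $q_N=0$. There $\|\nabla F\|\ge c_1\eta$ by Lemma 5.

Rescale as in (9) and take $w=1+v/R^2$, which lies between $1+cV/\lambda^2$ and $1+V$. Assumptions 1, 2, 3 hold for every $\tau\ge1$, and every method with $T\le c\lambda^{-4}K(1+V)$ fails on some such instance. The choice $w=1$ gives noiseless instances with smooth losses and bounded gradients, which rule out $T\le c\lambda^{-2}K$.

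*The mixing-dependent term.* Put

$$\kappa=\frac{dV}{C_*\lambda^2},\qquad w=\Big\lfloor\frac1{20}\min\big\{\tau,\sqrt{\tau\kappa},N\kappa\big\}\Big\rfloor,\qquad M=\lceil w/\kappa\rceil .$$

If $w=0$, then $\min\{\tau,\sqrt{\tau dV},KdV\}\le C\lambda^4$, and the noiseless instances already give this term. Otherwise,

$$M\le1+\frac N{20}\le\frac N{10},\qquad Mw\le w+\frac{w^2}\kappa\le\tau,\qquad w\le KdV\le e^{3\lambda}.$$

Proposition 1 applies. Its instance satisfies Assumption 3 with the given $\tau$. It satisfies Assumption 2 because $w/M\le\kappa$ gives $\rho(B)\le v/B$. The proposition covers every method with $T\le Nw/20$, and

$$\frac{Nw}{20}\ \ge\ c\lambda^{-6}K\min\big\{\tau,\sqrt{\tau dV},KdV\big\}.$$

The largest of these lower bounds is at least a constant times their sum, which gives (3). The second assertion of Theorem 2 uses only Proposition 1 and the noiseless instances. □

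### D.4 Proof of Corollaries 1 and 2

Corollary 1 follows from Theorems 1 and 2 by comparing the terms in (3).

The first assertion of Corollary 2 is Lemma 2, which uses neither Assumption 2 nor Assumption 3. Taking $B=\lceil(\beta^{-2}dnV)^{1/\gamma}\rceil$ gives the upper bound on $T^\star$.

For the lower bound, take $\lambda=\gamma^{-1}\log(2d+V)$, $\kappa=dV/(C_*\lambda^2)$, $M=\lfloor N/10\rfloor$ and $w=\lfloor(M\kappa)^{1/\gamma}\rfloor\le e^{3\lambda}$. If $w\ge1$, Proposition 1 applies. Since $\min\{1,w/B\}\le(w/B)^\gamma$, its instance has $\rho(B)\le vB^{-\gamma}$. Together with the noiseless instances, this gives

$$T^\star\ \ge\ \frac{N\max\{1,w\}}{20}=\tilde\Omega\big(K+K(dKV)^{1/\gamma}\big).\qquad\square$$
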